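# A Short Proof of the Weakest Constraint Qualification Theorem in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For finite-dimensional multiobjective problems with continuously differentiable data, Haeser and Ramos identified the weakest constraint qualification under which local weak Pareto points satisfy the weak Karush–Kuhn–Tucker conditions. We give a short proof of their theorem that uses only Farkas' lemma and termwise differentiation of a series. The objectives needed for the necessity part are written down explicitly, as linear functions plus a sum of smoothed norms. We also prove the companion theorem on strong Karush–Kuhn–Tucker conditions, by showing that with two or more objectives its qualification holds exactly when the linearized cone is trivial. Finally, we shorten the proof of the multiplier estimate under an error bound.

**Keywords** Multiobjective optimization · Constraint qualifications · Weak and strong Karush–Kuhn–Tucker conditions · Normal cone

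**Mathematics Subject Classification** 90C29

## 1 Introduction

In a multiobjective optimization problem (MOP), several functions are minimized over one feasible set. Candidate solutions are usually found through the Karush–Kuhn–Tucker (KKT) conditions. These are called weak when some objective has a positive multiplier, and strong when every objective has one. A constraint qualification (CQ) is a hypothesis on the constraints alone that makes such conditions necessary for optimality.

For one objective, Gould and Tolle [1] showed that Guignard's CQ [2] is the weakest possible. For several objectives, Guignard's CQ is no longer sufficient [3]. Haeser and Ramos [4] introduced a multiobjective normal cone and used it to find the weakest CQs for the weak and strong KKT conditions at local weak Pareto points [4, Theorems 4.1 and 4.2]. Stein and Volk [5] extended this approach to other solution concepts by means of generalized polar cones.

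The hard step in the theorem of Haeser and Ramos is to realize each element of their cone by a $C^1$ objective. They form a radial supremum over the feasible set and take a smooth majorant of it from the proof of [6, Theorem 6.11]. That proof regularizes the supremum by two successive integral averages, and must then control the derivative at the origin. The converse step in [4] passes through the tangent cone and a quoted scalarization lemma.

In this work, we replace the construction by the single formula

$$
\varphi(x)=4\sum_{k\ge1}\varepsilon_k\Big(\sqrt{\|x\|^2+\delta_k^2}-\delta_k\Big),
$$

where $\varepsilon_k$ is a geometric sequence and the radii $\delta_k$ come directly from the definition of the cone. This function is $C^1$ for every choice of positive radii, and at each point one term of the series gives the required inequality. No supremum, integration, tangent cone or subsequence is needed. The complete proof of the main theorem consists of Lemma 2.2, Theorem 3.1 and the few lines following Theorem 4.1. It uses no result of [4].

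The ingredients have precedents. Each summand is a standard smoothing of the norm (see [7]), and geometrically weighted sums of smooth perturbations are familiar from the Borwein–Preiss principle [8]. For one objective, the statement of Theorem 3.1 is known, including convexity and global optimality; see [6, Theorem 6.11] and [9, Theorem 1.30]. Our contribution is the proof. We have not compared it line by line with the arguments of [5], and we claim no priority for the supplementary equivalences (c) in Theorems 4.1 and 4.2.

Section 2 fixes the notation and treats the multipliers. Section 3 contains the construction. Section 4 proves the main theorem and then the two companion results. Section 5 concludes.

## 2 Preliminaries and Basic Assumptions

Norms are Euclidean, $a^+:=\max\{0,a\}$ componentwise, and $\nabla F(x)$ is the Jacobian of a mapping $F$. Fix an integer $r\ge1$ and put $\Delta:=\{\theta\in\mathbb R^r_+:\sum_\ell\theta_\ell=1\}$. For a matrix $V\in\mathbb R^{n\times r}$ with columns $v_1,\dots,v_r$, we write

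$$
q_V(d):=\min_{\ell=1,\dots,r}\langle v_\ell,d\rangle .
$$

We study the MOP

$$
\text{minimize } f(x)=(f_1(x),\dots,f_r(x))\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le0\}, \tag{1}
$$

where $f$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^1$.

**Definition 2.1** A point $\bar x\in\Omega$ is a *local weak Pareto point* if every $x\in\Omega$ near $\bar x$ satisfies $f_\ell(x)\ge f_\ell(\bar x)$ for some $\ell$. It is a *strict global Pareto point* if every $x\in\Omega\setminus\{\bar x\}$ satisfies $f_\ell(x)>f_\ell(\bar x)$ for some $\ell$.

The second property clearly implies the first. For $x\in\Omega$, let $A(x):=\{j:g_j(x)=0\}$, and list the vectors $\pm\nabla h_i(x)$, $i=1,\dots,m$, and $\nabla g_j(x)$, $j\in A(x)$, as $a_1,\dots,a_s$. Define

$$
C(x):=\Big\{\sum_{i}\nu_ia_i:\nu\in\mathbb R^s_+\Big\},\qquad L(x,\Omega):=\{d\in\mathbb R^n:\langle a_i,d\rangle\le0\text{ for all }i\}.
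$$

The second set is the *linearized cone*. Note that $\langle w,d\rangle\le0$ for $w\in C(x)$ and $d\in L(x,\Omega)$.

**Definition 2.2** A point $x\in\Omega$ is a *weak KKT point* if $-\sum_\ell\theta_\ell\nabla f_\ell(x)\in C(x)$ for some $\theta\in\Delta$. It is a *strong KKT point* if this holds with all $\theta_\ell>0$.

These are the usual conditions, with the multipliers of the objectives scaled to sum to one. We recall Farkas' lemma; see [10, Chap. 2].

**Lemma 2.1** *A vector $b\in\mathbb R^N$ is a nonnegative combination of $b_1,\dots,b_M$ if and only if $\langle b,z\rangle\le0$ for every $z$ such that $\langle b_i,z\rangle\le0$ for all $i$.*

The following form of Motzkin's alternative is an immediate consequence.

**Lemma 2.2** *Let $x\in\Omega$ and $V\in\mathbb R^{n\times r}$. Then $V\theta\in C(x)$ for some $\theta\in\Delta$ if and only if $q_V\le0$ on $L(x,\Omega)$.*

*Proof* The first condition says that $(0,1)\in\mathbb R^n\times\mathbb R$ is a nonnegative combination of the vectors $(-v_\ell,1)$ and $(a_i,0)$. By Lemma 2.1 with $z=(d,t)$, this holds if and only if $t\le0$ whenever $t\le q_V(d)$ and $d\in L(x,\Omega)$. That is the second condition. ∎

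## 3 The Multiobjective Normal Cone

**Definition 3.1** ([4]) The *regular $r$-multiobjective normal cone* $\widehat N(\bar x,\Omega;r)$ at $\bar x\in\Omega$ consists of the matrices $V\in\mathbb R^{n\times r}$ with the following property: for every $\varepsilon>0$,

$$
q_V(x-\bar x)\le\varepsilon\|x-\bar x\|\quad\text{for all }x\in\Omega\text{ sufficiently near }\bar x. \tag{2}
$$

This is the upper-limit condition of [4, Definition 3.1], written out.

**Theorem 3.1** *Let $\bar x\in\Omega$.*

(a) *If $\bar x$ is a local weak Pareto point of a $C^1$ mapping $f$, then $-\nabla f(\bar x)^T\in\widehat N(\bar x,\Omega;r)$.*

(b) *Every $V\in\widehat N(\bar x,\Omega;r)$ equals $-\nabla f(\bar x)^T$ for some $C^1$ mapping $f$ with convex components that has $\bar x$ as a strict global Pareto point.*

*Proof* Translate so that $\bar x=0$.

(a) Put $V:=-\nabla f(0)^T$. For $x\in\Omega$ near $0$,

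$$
0\le\max_\ell\,\big(f_\ell(x)-f_\ell(0)\big)=-q_V(x)+o(\|x\|),
$$

which gives (2).

(b) Put $\varepsilon_k:=2^{-k}(1+\|v_1\|)$ for $k\ge0$. For each $k\ge1$, use (2) to choose $\delta_k>0$ such that

$$
q_V(x)\le\varepsilon_k\|x\|\quad\text{whenever }x\in\Omega\text{ and }\|x\|\le2\delta_k. \tag{3}
$$

Define

$$
\varphi(x):=4\sum_{k\ge1}\varepsilon_k\Big(\sqrt{\|x\|^2+\delta_k^2}-\delta_k\Big),\qquad f_\ell(x):=\varphi(x)-\langle v_\ell,x\rangle. \tag{4}
$$

Each bracket is smooth and convex, with values in $[0,\|x\|]$. Its gradient $x/\sqrt{\|x\|^2+\delta_k^2}$ has norm at most $1$ and vanishes at $0$. Since $\sum_k\varepsilon_k<\infty$, the series converges and the series of gradients converges uniformly. Hence $f$ is $C^1$ with convex components, $f(0)=0$, and $-\nabla f(0)^T=V$.

Since $\max_\ell f_\ell=\varphi-q_V$, it remains to show that $\varphi(x)>q_V(x)$ for $x\in\Omega\setminus\{0\}$. As $\varphi(x)>0$, we may suppose that $q_V(x)>0$. Let $k$ be the first index with $q_V(x)>\varepsilon_k\|x\|$. Then $k\ge1$, because $q_V(x)\le\|v_1\|\|x\|$, and (3) gives $\|x\|>2\delta_k$. Keeping only the $k$th term of (4), we obtain

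$$
\varphi(x)\ge4\varepsilon_k(\|x\|-\delta_k)>2\varepsilon_k\|x\|=\varepsilon_{k-1}\|x\|\ge q_V(x).\qquad ∎
$$

## 4 Constraint Qualifications

### 4.1 Weak KKT Points

The equivalence of (a) and (b) below is the main theorem of Haeser and Ramos [4, Theorem 4.1].

**Theorem 4.1** *For a feasible point $\bar x$ of (1), the following statements are equivalent.*

(a) *For every $C^1$ mapping $f:\mathbb R^n\to\mathbb R^r$ that has $\bar x$ as a local weak Pareto point, $\bar x$ is a weak KKT point.*

(b) *The following inclusion holds:*

$$
L(\bar x,\Omega)\subset\Big\{d\in\mathbb R^n:\min_{\ell=1,\dots,r}\langle v_\ell,d\rangle\le0\ \text{ for all }V\in\widehat N(\bar x,\Omega;r)\Big\}. \tag{5}
$$

(c) *For every $C^1$ mapping $f:\mathbb R^n\to\mathbb R^r$ with convex components that has $\bar x$ as a strict global Pareto point, $\bar x$ is a weak KKT point.*

*Proof* By Lemma 2.2, $\bar x$ is a weak KKT point for $f$ exactly when the matrix $V=-\nabla f(\bar x)^T$ satisfies $q_V\le0$ on $L(\bar x,\Omega)$. By Theorem 3.1, as $f$ ranges over the mappings in (a), or over those in (c), this matrix ranges over precisely $\widehat N(\bar x,\Omega;r)$. Hence both (a) and (c) are equivalent to (5). ∎

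The next example is not needed for the proof. It shows that, when $r<n$, the series in (4) cannot in general be replaced by a finite sum, or by any $C^2$ function.

**Example 4.1** (*$C^2$ objectives may not detect the failure of (5)*) Let $r<n$ and $\bar x=0$, and take the single $C^1$ constraint $g(x):=\big((x_1-\|x\|^{3/2})^+\big)^2\le0$. Then $\Omega=\{x:x_1\le\|x\|^{3/2}\}$ and $L(0,\Omega)=\mathbb R^n$. The matrix $V=(e_1,\dots,e_1)$ lies in $\widehat N(0,\Omega;r)$ and $q_V(e_1)=1$, so (5) fails.

Now let $f$ be $C^2$, and suppose that $0$ is not a weak KKT point. Lemma 2.2 gives $d$ with $\langle\nabla f_\ell(0),d\rangle<0$ for all $\ell$. After scaling, $d_1<1$. Since $r<n$, there is a unit vector $u$ with $\nabla f(0)u=0$ and $u_1\le0$. For small $t>0$, the point $x(t):=tu+t^{3/2}d$ is feasible, because $x_1(t)\le t^{3/2}d_1$ while $\|x(t)\|^{3/2}=t^{3/2}(1+o(1))$. Moreover,

$$
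f_\ell(x(t))-f_\ell(0)=t^{3/2}\langle\nabla f_\ell(0),d\rangle+O(t^2)<0\quad\text{for all }\ell .
$$

Thus $0$ is not a local weak Pareto point. So statement (a) of Theorem 4.1 holds for all $C^2$ objectives, although (5) fails.

### 4.2 Strong KKT Points

The equivalence of (a) and (b) below is [4, Theorem 4.2]. For $r\ge2$, its proof needs only linear test objectives.

**Theorem 4.2** *For a feasible point $\bar x$ of (1), the following statements are equivalent.*

(a) *For every $C^1$ mapping $f:\mathbb R^n\to\mathbb R^r$ that has $\bar x$ as a local weak Pareto point, $\bar x$ is a strong KKT point.*

(b) *For all $d\in L(\bar x,\Omega)$ and $V\in\widehat N(\bar x,\Omega;r)$, either $\min_\ell\langle v_\ell,d\rangle<0$, or $\langle v_\ell,d\rangle=0$ for every $\ell$.*

*If $r\ge2$, they are also equivalent to*

(c) $L(\bar x,\Omega)=\{0\}$.

*Proof* For $r=1$, weak and strong KKT points coincide and (b) is (5), so Theorem 4.1 applies. Let $r\ge2$.

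If (c) holds, then (b) is trivial. Also $C(\bar x)=\mathbb R^n$ by Lemma 2.1, so (a) holds with $\theta=(1/r,\dots,1/r)$.

If (c) fails, take $0\ne d\in L(\bar x,\Omega)$ and set $V:=(d,0,\dots,0)$. Since $q_V\le0$ everywhere, $V\in\widehat N(\bar x,\Omega;r)$. But $q_V(d)=0$ and $\langle v_1,d\rangle>0$, so (b) fails. Next, $\bar x$ is a local weak Pareto point of $f(x):=-V^Tx$, because $f_2$ is constant. The strong KKT conditions would give $\theta_1d\in C(\bar x)$ with $\theta_1>0$, and hence $\theta_1\|d\|^2\le0$. So (a) fails too. ∎

### 4.3 Multipliers Under the Error Bound Property

Lemma 2.2 also gives a short proof of the estimate in [4, Theorem 4.3], whose scalar antecedent is [11, Theorem 3]. The *limiting cone* $N(x,\Omega;r)$ consists of the limits of matrices $V^k\in\widehat N(x^k,\Omega;r)$ with $x^k\in\Omega$ and $x^k\to x$. The error bound of [4, Definition 4.2] implies (6) below with the same constant.

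**Theorem 4.3** *Suppose that $\kappa\ge0$ and that, on an open set $\mathcal U$,*

$$
\operatorname{dist}(z,\Omega)\le\kappa\,\|(h(z),g(z)^+)\|. \tag{6}
$$

*Let $x\in\Omega\cap\mathcal U$ and $V\in N(x,\Omega;r)$. Then there exist $\theta\in\Delta$, $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$, with $\mu_jg_j(x)=0$ for all $j$, such that*

$$
V\theta=\nabla h(x)^T\lambda+\nabla g(x)^T\mu,\qquad\|(\lambda,\mu)\|\le\kappa\|V\theta\|.
$$

*Proof* It suffices to treat $V\in\widehat N(x,\Omega;r)$. Indeed, along $(x^k,V^k)\to(x,V)$ the resulting multipliers are bounded, and all the stated relations pass to the limit of a subsequence.

For $d\in\mathbb R^n$, let $\sigma(d)$ be the norm of the vector with entries $\langle\nabla h_i(x),d\rangle$, $i=1,\dots,m$, and $\langle\nabla g_j(x),d\rangle^+$, $j\in A(x)$. Let $x+td_t$ be a point of $\Omega$ nearest to $x+td$. By (6), $\|d_t-d\|\le\kappa\sigma(d)+o(1)$ as $t\downarrow0$. Hence $d_t$ has a cluster point $d'$, and

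$$
\|d'-d\|\le\kappa\sigma(d),\qquad d'\in L(x,\Omega),\qquad q_V(d')\le0 .
$$

The last two relations follow by applying the constraints and (2) to $x+td_t\in\Omega$, dividing by $t$, and passing to the limit.

If $d\in L(x,\Omega)$, then $\sigma(d)=0$ and $d'=d$. Thus $q_V\le0$ on $L(x,\Omega)$, and Lemma 2.2 gives $\theta\in\Delta$ with $w:=V\theta\in C(x)$. For arbitrary $d$ we then have

$$
\langle w,d\rangle\le\langle w,d-d'\rangle\le\kappa\|w\|\sigma(d).
$$

By the Cauchy–Schwarz inequality, the right-hand side is the maximum of $\langle\cdot,d\rangle$ over the compact convex set

$$
K:=\{\nabla h(x)^T\lambda+\nabla g(x)^T\mu:\ \mu\ge0,\ \mu_j=0\text{ for }j\notin A(x),\ \|(\lambda,\mu)\|\le\kappa\|w\|\}.
$$

No hyperplane strictly separates $w$ from $K$, so $w\in K$. ∎

## 5 Conclusions

For $C^1$ data, the weakest CQ for the weak KKT conditions follows from one application of Farkas' lemma and one explicit series. The same series shows that the CQ is already necessary when only convex objectives and strict global Pareto points are considered. Example 4.1 shows that, with fewer objectives than variables, twice continuously differentiable test objectives are not enough in general. For the strong KKT conditions at local weak Pareto points with $r\ge2$, the weakest CQ is simply the triviality of the linearized cone.
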